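# Dimension-Free Guarantees after Selection for Sufficient Explanations and Local Rules of any classifier or regressor

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic Sufficient Explanation is a subset of features whose values preserve a prediction with probability $1-\varepsilon$. This probability refers to a fixed subset, yet the subset is chosen after looking at the instance. We determine how much of the guarantee survives this choice. Let $L=\ln(1/\varepsilon)\ge k$. For any real response and any number of independent features, the probability that some subset of at most $k$ features is sufficient for a wrong label or a wrong interval is at most $2\varepsilon(eL/k)^k$. The bound is sharp up to a factor $O(\sqrt k)$, and the worst-case risk falls from one to zero at $\varepsilon\approx e^{-k}$. Dependent features cost a factor $\kappa^k$, where $\kappa$ is at most the condition number for a Gaussian copula. Anchors, which control the error only on average over a rectangle, behave very differently. For two classes, independent features and $k\ge2$, their worst-case risk is of exact order $\min(1,k\varepsilon^{1/k})$. In regression, or under dependence, they have no such guarantee. Finally, a response with reliable explanations of size $k$ on independent features can be predicted by reading $O(k^2)$ features.

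## 1 Introduction

Among local explanation methods, logical reasons and decision rules stand out because they come with a guarantee. A Probabilistic Sufficient Explanation (Wang et al., 2021) is a small subset $S$ of features such that fixing $X_S=x_S$ preserves the prediction with probability at least $\pi$. Amoukou and Brunel (2022) carried this notion over to regression and continuous features. They enlarged the explanations into rectangles, called Sufficient Rules, and assembled these into a predictor, Global-SR. They recommend $\pi=0.9$.

However, $1-\pi$ is the risk of a subset fixed in advance. The reported subset is found by search, and another subset of the same instance may support a wrong prediction with the same probability. When this is frequent, an explanation is no evidence for the decision it accompanies, and the rules cannot be trusted to predict. A union bound multiplies the risk by the number of subsets, which is useless in high dimension.

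In this paper, we find the worst-case price of this selection and show that it does not grow with the number $p$ of features.

Our contributions are as follows. We bound the probability that any short explanation is wrong, for regression and classification, with independent or dependent features (Theorem 4.3). We give nearly matching lower bounds (Theorem 4.4). We then determine the corresponding risk for Anchors (Ribeiro et al., 2018) up to an absolute constant (Theorem 4.5). This shows that the pointwise condition by which Amoukou and Brunel distinguished their rules from Anchors changes the guarantee fundamentally. Lastly, we turn reliable local explanations into a shallow decision tree (Theorem 4.6).

*Table 1: Worst-case probability that some rule of size at most $k$ and level $\pi=1-\varepsilon$ applies to the instance and is wrong, for $L=\ln(1/\varepsilon)\ge k\ge2$.*

| | Independent, two classes | Independent, regression | Dependent, $\kappa\ge2$ |
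|---|---|---|---|
| Sufficient Explanations and Rules | $\le 2\varepsilon(eL/k)^k$ | $\le 2\varepsilon(eL/k)^k$ | $\le 2\varepsilon(e\kappa L/k)^k$ |
| Anchors | $\Theta(\min(1,k\varepsilon^{1/k}))$ | $1$ | $1$ |

## 2 Motivations and Related works

Much of the theory of probabilistic explanations concerns the cost of computing them (Wäldchen et al., 2021; Arenas et al., 2022). Blanc et al. (2021) find short ones efficiently for models that have short *exact* certificates. Amoukou and Brunel (2022) study the consistent estimation of the probability attached to a given subset. Our question remains even if all these probabilities are known exactly.

The choice of a subset can itself carry information about the label (Jethani et al., 2021; Oosterhuis et al., 2024). Wäldchen et al. (2024) call a feature-based classifier sound if an adversarial selector can rarely make it err. They deduce precision from soundness and completeness, under a condition on feature correlations. We study the converse direction, from precision to soundness. This is a problem of simultaneous inference over subsets, as in Berk et al. (2013), where the correction grows with $p$.

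Two earlier results are mathematically closest. Lovett, Wu and Zhang (2020) approximate any decision list of width $k$ on uniform bits, with error $\varepsilon$, by $(2+L/k)^{O(k)}$ of its rules. With a union bound, this gives a risk of at most $\varepsilon(2+L/k)^{O(k)}$ for uniform binary features. We obtain the exact base and exponent, for arbitrary marginals and under dependence. For rectangles, Solyanik's estimate (see Hagelstein and Parissis, 2014) gives the order $\varepsilon^{1/p}$ in $\mathbb R^p$. Applied to each subset of $k$ coordinates, it loses a factor $\binom pk$. We remove this factor and find the exact order in $k$.

Our proofs use several existing ideas. Comparing an optimum with the optimum of a random subsample is the method of Clarkson and Shor (1989). We combine it with Shearer's entropy inequality, in the form that follows from entropic independence (Anari et al., 2022). Enlarging a set one coordinate at a time is Solyanik's idea. Our tree construction adapts the argument of Smyth (2002) to regression.

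## 3 Misleading Explanations for Regression and Classification

Let $(X,Y)\in\mathbb R^p\times\mathbb R$. The response may be an observed outcome or a prediction $f(X)$, and classes are coded by real numbers. We fix regular conditional distributions and an integer $k\ge1$, and write
$$\varepsilon=1-\pi\in(0,1),\qquad L=\ln(1/\varepsilon).$$

A subset $S$ is *sufficient for a closed interval $I$ at $x$* if $P(Y\in I\mid X_S=x_S)\ge1-\varepsilon$. This is the Same Decision Probability condition of Amoukou and Brunel, who use intervals in regression and single points in classification. We also allow half-lines.

**Definition 3.1 (Misled instance).** An instance $(x,y)$ is misled if some $S$ with $|S|\le k$ is sufficient at $x$ for an interval that does not contain $y$. We denote by $\mathcal M_{k,\varepsilon}$ the probability that $(X,Y)$ is misled.

Requiring minimal explanations changes nothing, since $S$ can be replaced by a smallest subset sufficient for the same interval. Consider the projected quantiles
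$$u_S(x_S)=\min\{t:P(Y>t\mid X_S=x_S)\le\varepsilon\},\qquad \ell_S(x_S)=\max\{t:P(Y<t\mid X_S=x_S)\le\varepsilon\},$$
and let $u=\min_{|S|\le k}u_S$ and $\ell=\max_{|S|\le k}\ell_S$. An interval that misses $y$ lies entirely on one side of $y$, so
$$\mathcal M_{k,\varepsilon}=1-P\big(\ell(X)\le Y\le u(X)\big).\tag{3.1}$$
Thus $1-\mathcal M_{k,\varepsilon}$ is the simultaneous coverage of all projected quantile intervals.

To predict with local rules, one must resolve their conflicts by a priority.

**Definition 3.2 (Ranked rules).** A system of ranked rules assigns to each $S\subset[p]$ a set $A_S\subset\mathbb R^S$, possibly empty, on which $S$ *fires*. It also assigns a real rank $r_S(x_S)$ and an interval $I_S(x_S)$. All these objects are Borel. The conditional error of $S$ is
$$\varepsilon_S(x_S)=P\big(Y\notin I_S(x_S)\mid X_S=x_S\big).$$
For $R\subset[p]$, let $\sigma_R(x)$ be the subset of $R$ of smallest rank that fires at $x$, with ties broken in a fixed order. Write $\sigma=\sigma_{[p]}$. The *risk* of the system is $P(Y\notin I_\sigma(X_\sigma))$. Instances at which nothing fires contribute zero to such probabilities and expectations.

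A Sufficient Rule is a rectangle $C\subset\mathbb R^S$ with an interval for which $S$ is sufficient at *every* point of $C$. Global-SR orders such rules by precision. It is a system of ranked rules with $\varepsilon_S\le\varepsilon$ on $A_S$: for each $S$, keep the best rectangle containing $x_S$. Anchors ask for less.

**Definition 3.3 (Anchors).** An Anchor of size $|S|$ is a product of intervals $C\subset\mathbb R^S$ of positive probability, with an interval $I$ such that $P(Y\in I\mid X_S\in C)\ge1-\varepsilon$. Let $\mathcal A_{k,\varepsilon}$ be the supremum, over finite families of Anchors of size at most $k$, of the probability that $X_S\in C$ and $Y\notin I$ for some member.

We evaluate both kinds of rules under the data distribution, so that they differ only in whether the error is controlled pointwise or on average.

## 4 Guarantees for Sufficient Explanations, Sufficient Rules and Anchors via Random Subspaces

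We first quantify the dependence between features. We then compare the selected rule with the one selected in a random subspace, and derive our results from this comparison. The upper bounds are proved in the Appendix and the lower bounds in Section 5.

### 4.1 Dependence between features

**Assumption 4.1.** There is $\kappa\ge1$ with the following property. For every $T\subset[p]$ and almost every $x_T$, the law $\mu$ of the remaining features given $X_T=x_T$ satisfies
$$\sum_{i\notin T}\mathrm{KL}(\nu_i\,\|\,\mu_i)\le\kappa\,\mathrm{KL}(\nu\,\|\,\mu)\quad\text{for all probability measures }\nu\ll\mu,$$
where $\nu_i,\mu_i$ denote marginals.

This is entropic independence under conditioning (Anari et al., 2022). It involves only $X$, and it covers the following cases.

- *Independent blocks of at most $\kappa$ features*, with arbitrary dependence inside each block. Indeed, relative entropy decreases under marginalization and is superadditive with respect to a product measure. Independent features have $\kappa=1$.
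- *Gaussian features* with invertible covariance $\Sigma$, and their strictly increasing coordinatewise transforms, with $\kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. The entropic Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009) gives the displayed bound for a Gaussian $\mu$, with the largest eigenvalue of its correlation matrix as constant. Conditional covariances have their spectrum in $[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$, so this eigenvalue is at most $\kappa$.

### 4.2 Selection in a random subspace

**Proposition 4.2.** Suppose Assumption 4.1 holds. Let $R$ contain each feature with probability $\rho\in(0,1)$, independently of the others and of $(X,Y)$. Put $s=(1-\rho)^\kappa$. Every system of ranked rules satisfies
$$P\big(Y\notin I_\sigma(X_\sigma)\big)\le E\Big[\rho^{-|\sigma_R|}\,\varepsilon_{\sigma_R}(X_{\sigma_R})^{s}\Big].$$

The left side is an error after selection. The right side uses only the conditional errors $\varepsilon_S$, which ignore selection. Nothing is assumed about these errors, so the proposition also applies to estimated rules, conditionally on an independent training sample.

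### 4.3 Simultaneous validity of Sufficient Explanations

We can now state our main result.

**Theorem 4.3.** Suppose Assumption 4.1 holds and $L\ge k$. For every $p$ and every response $Y$,
$$\mathcal M_{k,\varepsilon}\le2\,\varepsilon\left(\frac{e\kappa L}{k}\right)^k.$$
Moreover, any ranked system of Sufficient Rules of size at most $k$, such as Global-SR, has risk at most $\varepsilon(e\kappa L/k)^k$.

The union bound would give $2\varepsilon(ep/k)^k$. The theorem replaces the dimension $p$ by $\kappa\ln(1/\varepsilon)$. It needs no smoothness or sparsity of the response, and it holds however the explanation is searched for.

**Theorem 4.4.** The following lower bounds hold, with suprema taken over $p$ and the law of $(X,Y)$.

1. For independent features and all $k,\varepsilon$,
$$\sup\mathcal M_{k,\varepsilon}\ge P(\mathrm{Poisson}(L)\le k)\ge\frac{\varepsilon}{e\sqrt k}\left(\frac{eL}{k}\right)^k.$$
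2. Fix $\eta\in(0,1)$. If $k$ is large enough and $L\le(1-\eta)k$, some linear classifier of independent binary features has $\mathcal M_{k,\varepsilon}\ge1-k^{-1/3}$.
3. Fix integers $k,\kappa\ge1$. For two classes under Assumption 4.1, as $\varepsilon\to0$,
$$\sup\mathcal M_{k,\varepsilon}\ge(1-o(1))\,\varepsilon\,(\kappa L)^k/k!.$$

For independent features, the upper and lower bounds differ by a factor of at most $2e\sqrt k$. They also locate a phase transition. If $L=k+\sqrt{2ka}+a$ with $a\ge0$, the inequality $1+v+v^2/2\le e^v$ at $v=\sqrt{2a/k}$ gives
$$\mathcal M_{k,\varepsilon}\le2e^{-a}.\tag{4.1}$$
Hence the worst-case risk tends to $0$ when $(L-k)/\sqrt k\to+\infty$. By item 1 and Chebyshev's inequality, it tends to $1$ when $(L-k)/\sqrt k\to-\infty$.

### 4.4 Anchors vs Sufficient Rules

**Theorem 4.5.** Let $k\ge2$ and $\varepsilon\in(0,1)$. Over all $p$ and all two-class problems with independent features,
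$$\frac1{70}\min\big(1,k\varepsilon^{1/k}\big)\le\sup\mathcal A_{k,\varepsilon}\le\min\big(1,144\,k\varepsilon^{1/k}\big).$$
The supremum equals $1$ for regression with a single feature. It also equals $1$ for two classes with two dependent features.

For fixed $k$, the risk of Sufficient Rules is almost linear in $\varepsilon$, while that of Anchors can be its $k$-th root. A small fixed risk requires $L\sim k$ for Sufficient Rules and $L\sim k\ln k$ for Anchors. In regression and under dependence, only the pointwise definition keeps a guarantee.

### 4.5 From local explanations to a shallow tree

Finding an explanation requires the whole instance, so short explanations need not make prediction cheap. They do when they are rarely misleading. By a randomized decision tree we mean a procedure that reads feature values one at a time, adaptively, and then predicts.

**Theorem 4.6.** Let the features be independent. Suppose that, with probability at least $1-\gamma$, some subset of size at most $k$ is sufficient at $X$ for an interval of length at most $w$. Then a randomized decision tree reads at most $8k^2$ features on average and returns $\widehat Y$ with
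$$P\big(|Y-\widehat Y|>2w\big)\le14\,(\gamma+\mathcal M_{k,\varepsilon}).$$

Classification with any number of classes is the case $w=0$. Together with Theorem 4.3, this extends the passage from certificates to trees used by Blanc et al. (2021) to probabilistic explanations and to regression.

**How to choose $\pi$.** A worst-case guarantee requires a level that increases with the size of the rule. For independent features and a target risk $\alpha$, use (4.1) with $a=\ln(2/\alpha)$. One can also avoid fixing $k$, by accepting a rule on $S$ only when
$$\varepsilon_S(x_S)\le\alpha^2(2\kappa)^{-2|S|}.$$
Proposition 4.2 with $\rho=1/(2\kappa)$, for which $s\ge1/2$, shows that every ranked system of such rules has risk at most $\alpha$, whatever their number and sizes.

## 5 Worst-case examples

The first three examples prove the three items of Theorem 4.4. The others prove the lower bounds of Theorem 4.5.

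**Sufficient Explanations on regression.** Let $X_1,\dots,X_p$ be independent Bernoulli variables with parameter $q=1-\varepsilon^{1/n}$, where $p\ge n+k$. Let $Y$ be the position of the $(k+1)$-th one, or $p+1$ if there is none.

Suppose $x$ has at least $k$ ones. Let $S$ be the positions of the first $k$, and let $t=\max(\max S,n+k)$. Then
$$P(Y>t\mid X_S=x_S)=(1-q)^{t-k}\le\varepsilon,$$
so $S$ is sufficient for $[1,t]$. Since $y>\max S$, the instance is misled as soon as $y>n+k$. Letting $p\to\infty$ gives $\sup\mathcal M_{k,\varepsilon}\ge P(\mathrm{Bin}(n+k,q)\le k)$. As $n\to\infty$, this tends to $P(\mathrm{Poisson}(L)\le k)$. The second inequality of item 1 follows from $k!\le e\sqrt k\,(k/e)^k$.

At $\pi=0.9$, this lower bound is about $0.33,\ 0.60,\ 0.80,\ 0.92,\ 0.97$ for $k=1,\dots,5$.

**Sufficient Explanations on a linear classifier.** Let $t=\lceil k^{2/3}\rceil$. Take independent Bernoulli features with parameter $q=(k-t)/p$, and let $N=\sum_iX_i$ and $Y=\mathbf 1_{N>k}$. By Chebyshev's inequality, $k-2t\le N\le k$ with probability at least $1-k^{-1/3}$.

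Such an instance has label $0$. Yet its set $S$ of ones satisfies
$$P(Y=0\mid X_S=x_S)\le P\big(\mathrm{Bin}(p-k,q)\le2t\big).$$
As $p\to\infty$, the right side tends to
$$P(\mathrm{Poisson}(k-t)\le2t)\le e^{-k+t}(k+1)^{2t}=e^{-k+o(k)}.$$
For large $k$ this is below $\varepsilon$. Hence, for large $p$, the subset $S$ is sufficient for label $1$.

**Dependent features.** Take $n$ independent blocks of $\kappa$ binary features, and fix $\lambda>0$. With probability $1/n$, a block is *single*: one uniformly chosen feature equals one. With probability $\lambda/n$, it is *full*: all its features equal one. Otherwise it is zero. Let $Y=0$ if exactly $k$ blocks are single and none is full, and $Y=1$ otherwise. Then $P(Y=0)\to e^{-1-\lambda}/k!$ as $n\to\infty$.

Given that a particular feature equals one, its block is single with probability $1/(1+\kappa\lambda)$. Therefore the $k$ ones of an instance with label $0$ satisfy
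$$P(Y=0\mid X_S=x_S)\longrightarrow(1+\kappa\lambda)^{-k}e^{-1-\lambda}.$$
For $L>1$, let $\lambda_0$ make this limit equal to $\varepsilon$. If $\lambda>\lambda_0$ and $n$ is large, every instance with label $0$ is misled. Letting $\lambda\downarrow\lambda_0$ gives $\sup\mathcal M_{k,\varepsilon}\ge\varepsilon(1+\kappa\lambda_0)^k/k!$. Finally, $\lambda_0\sim L$ as $\varepsilon\to0$.

**Anchors on independent features.** Put $\delta=\varepsilon^{1/k}/22$. In the simplex $\Delta=\{x\in(0,\infty)^k:|x|_1<1\}$, give label $0$ to the shell $|x|_1>1-\delta$ and label $1$ to the rest. For $x\in\Delta$, the rectangle $C_x=\prod_i(0,x_i)$ lies in $\Delta$. Its points $z$ of label $0$ satisfy $\sum_i(x_i-z_i)<\delta$, so they have volume at most $\delta^k/k!$.

Let $\omega=x/|x|_1$ and $W(x)=-k^{-1}\sum_i\ln(k\omega_i)$. The inequality of arithmetic and geometric means gives $W\ge0$. For $x$ uniform in $\Delta$, the vector $\omega$ is independent of $|x|_1$ and $\omega_i\sim\mathrm{Beta}(1,k-1)$. Hence $EW=\sum_{j=1}^{k-1}1/j-\ln k\le1$. By Markov's inequality, the open set $G$ of shell points with $W<2$ occupies a fraction of $\Delta$ of at least
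$$\tfrac12\big(1-(1-\delta)^k\big)\ge\tfrac12(1-e^{-1})\min(1,k\delta)\ge\tfrac1{70}\min(1,k\varepsilon^{1/k}).$$
For $x\in G$, using $k!\ge(k/e)^k$, the proportion of label $0$ in $C_x$ is at most
$$\frac{\delta^k}{k!\prod_ix_i}\le\left(\frac{e^3\delta}{1-\delta}\right)^k\le\varepsilon.$$
So $C_x$ is an Anchor for label $1$. The rectangles $C_x$ with rational $x\in G$ cover $G$.

By Vitali's covering theorem, countably many disjoint scaled translates of $\Delta$ fill $[0,1]^k$ up to a null set. Label each copy in the same way and take $X$ uniform on the cube. Finite subfamilies of the resulting Anchors give the lower bound.

**Anchors on regression.** Let $Y=X_1$ be uniform on $(0,1)$. For each $j\ge0$, the rule "if $X_1\in(0,\pi^j]$ then $Y\in[0,\pi^{j+1}]$" is an Anchor. It is wrong on $(\pi^{j+1},\pi^j]$, and these intervals cover $(0,1)$.

**Anchors on dependent features.** This is a planar version of an example of Wäldchen et al. (2024). Put mass $m$ and label $1$ at the origin. Spread the remaining mass equally over the points $(j,n+1-j)$, $1\le j\le n$, with label $0$. The rectangle $[0,j]\times[0,n+1-j]$ contains the origin and only the $j$-th of these points. It is an Anchor for label $1$ once $n\ge1/(m\varepsilon)$. Thus $\mathcal A_{2,\varepsilon}\ge1-m$, and $m>0$ is arbitrary.

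## 6 Conclusion

Sufficient Explanations remain valid after selection, in any dimension, once their error is exponentially small in their size. For independent features, the threshold is $e^{-k}$. Sufficient Rules inherit this guarantee. Anchors need an error of order $k^{-k}$, up to exponential factors, and have no such guarantee in regression or under dependence.

These are worst-case results about the true conditional probabilities, and a particular dataset may behave much better. We have not closed the factor $O(\sqrt k)$ between Theorems 4.3 and 4.4. We expect that $P(\mathrm{Poisson}(L)\le k)$ is the exact worst-case risk of ranked Sufficient Rules on independent features.

## Appendix A: Proofs

### A.1 Proof of Proposition 4.2 and Theorem 4.3

Let $h_S(x_S)=P(\sigma=S\mid X_S=x_S)$. Selection can greatly inflate the error of a rule only if $h_S$ is small. The next lemma shows that such a rule wins much more often once some of its competitors are removed.

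**Lemma A.1.** In the setting of Proposition 4.2, for every $S$ and almost every $x_S$,
$$P(\sigma_R=S\mid X_S=x_S)\ge\rho^{|S|}\,h_S(x_S)^{1-s}.$$

*Proof of Proposition 4.2.* By Lemma A.1,
$$P(\sigma=S,\ Y\notin I_S\mid X_S)\le\min(h_S,\varepsilon_S)\le h_S^{1-s}\varepsilon_S^{s}\le\rho^{-|S|}\varepsilon_S^{s}\,P(\sigma_R=S\mid X_S).$$
Take expectations and sum over $S$. ∎

*Proof of Theorem 4.3.* The bounds are trivial if $L=k$. Otherwise, take $\rho=k/(\kappa L)$, so that $s\ge1-\kappa\rho=1-k/L$. Consider a system in which only subsets of size at most $k$ fire, and $\varepsilon_S\le\varepsilon$ wherever they do. By Proposition 4.2, its risk is at most
$$\rho^{-k}\varepsilon^{1-k/L}=\varepsilon(e\kappa L/k)^k.$$
This proves the second assertion.

Now let every $S$ with $|S|\le k$ fire everywhere, with rank $u_S$ and interval $(-\infty,u_S]$. The risk of this system is $P(Y>u(X))$. With rank $-\ell_S$ and interval $[\ell_S,\infty)$, the risk is $P(Y<\ell(X))$. Adding the two bounds and using (3.1) proves the first assertion. ∎

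*Proof of Lemma A.1.* Fix $x_S$ with $h=h_S(x_S)>0$. Let $\mu$ be the law of $X_{\bar S}$ given $X_S=x_S$, where $\bar S=[p]\setminus S$, and let $\nu=\mu(\,\cdot\mid\sigma=S)$. For $T\subset\bar S$, put $K(T)=\mathrm{KL}(\nu_T\|\mu_T)$. Then $K(\varnothing)=0$ and $K(T)\le K(\bar S)=\ln(1/h)$.

For almost every $x_S$, Assumption 4.1 applies to $\mu(\,\cdot\mid x_T)$ for $\mu_T$-almost every $x_T$, and hence for $\nu_T$-almost every $x_T$. Apply it with the measure $\nu(\,\cdot\mid x_T)$ and integrate against $\nu_T$. The chain rule gives
$$\sum_{i\in\bar S\setminus T}\big(K(T\cup\{i\})-K(T)\big)\le\kappa\big(\ln(1/h)-K(T)\big).\tag{A.1}$$

Take $T=R\setminus S$ and let $\psi(\rho)=E\,K(T)$, a polynomial in $\rho$. Its derivative is $\sum_{i\in\bar S}E[K(T\cup\{i\})-K(T\setminus\{i\})]$. The expectation of (A.1) therefore reads
$$(1-\rho)\,\psi'(\rho)\le\kappa\big(\ln(1/h)-\psi(\rho)\big).$$
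It follows that $(1-\rho)^{-\kappa}\big(\ln(1/h)-\psi(\rho)\big)$ is nondecreasing. Since $\psi(0)=0$,
$$\psi(\rho)\le(1-s)\ln(1/h).\tag{A.2}$$

If $S$ is selected among all subsets, it is also selected among the subsets of $S\cup T$. Given $x_S$, the event $\{\sigma_{S\cup T}=S\}$ thus depends only on $X_T$ and has $\nu$-probability one. By the data processing inequality, $\mu(\sigma_{S\cup T}=S)\ge e^{-K(T)}$.

The event $S\subset R$ has probability $\rho^{|S|}$ and is independent of $T$. Jensen's inequality and (A.2) now give
$$P(\sigma_R=S\mid X_S=x_S)\ge\rho^{|S|}E\,e^{-K(T)}\ge\rho^{|S|}e^{-\psi(\rho)}\ge\rho^{|S|}h^{1-s}.\qquad∎$$

### A.2 Proof of the upper bound in Theorem 4.5

An Anchor may contain points where its conditional error is large. The following dimension-free form of Solyanik's estimate shows that few instances are such points for every Anchor that covers them.

**Lemma A.2.** Let the features be independent and let $\delta\in(0,1)$. For each $S$ with $|S|\le k$, let $H_S\subset\mathbb R^S$ be Borel. Let $A_S$ be a finite union of rectangles $C$ of positive probability, each satisfying $P(X_S\notin H_S\mid X_S\in C)\le\delta^k$. Then
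$$P\big(X_S\in A_S\text{ for some }S,\ \text{ and }X_S\notin H_S\text{ for all }S\big)\le2k\delta.$$

*Proof of the upper bound.* With two classes, an Anchor that can be wrong claims a single label. Fix a label $c$ and a finite family of Anchors for $c$. Let $A_S$ be the union of their rectangles on $S$. Take $I_S=\{c\}$ and the rank $r_S=\varepsilon_S$. The risk of this system is exactly the probability that an Anchor of the family covers $X$ while $Y\ne c$.

Fix $R$ and $\eta\in(\varepsilon,1)$, and put $H_S=A_S\cap\{\varepsilon_S\le\eta\}$. By Markov's inequality, each Anchor satisfies $P(X_S\notin H_S\mid X_S\in C)\le\varepsilon/\eta$. The selected rule has the smallest conditional error among those that fire. Lemma A.2, applied to the subsets of $R$, therefore gives
$$P(\varepsilon_{\sigma_R}>\eta)\le2k(\varepsilon/\eta)^{1/k}.$$
This also holds trivially for $\eta\le\varepsilon$.

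Choose $s=4/(3k)$ and $\rho=1-s$. Then
$$E\,\varepsilon_{\sigma_R}^{s}=\int_0^1s\eta^{s-1}P(\varepsilon_{\sigma_R}>\eta)\,d\eta\le2k\varepsilon^{1/k}\frac{s}{s-1/k}=8k\varepsilon^{1/k}.$$
The quantity $\rho^{-k}$ decreases with $k$ and equals $9$ at $k=2$. By Proposition 4.2 with $\kappa=1$, the risk is at most $72k\varepsilon^{1/k}$. Summing over the two labels completes the proof. ∎

*Proof of Lemma A.2.* Let $\mu_i$ be the law of $X_i$, and let $\mathcal J_i$ be the finite family of sides in direction $i$ of all the rectangles. For $H\subset\mathbb R^p$, define $F_iH\supset H$ as follows. On each line in direction $i$, add every $J\in\mathcal J_i$ such that $\mu_i(J\setminus H)\le\delta\mu_i(J)$ on that line. We say that $J$ is *filled*.

Regard $H_S$ and $A_S$ as subsets of $\mathbb R^p$, and set
$$H_S^0=H_S,\qquad H_S^i=F_iH_S^{i-1},\qquad H^i=\bigcup_SH_S^i.$$
Each $H_S^i$ depends only on the coordinates in $S$, and $H_S^i=H_S^{i-1}$ when $i\notin S$.

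*Step 1: $A_S\subset H_S^p$.* Let $S=\{i_1<\dots<i_m\}$, and let $C=J_1\times\dots\times J_m$ be one of its rectangles. Put $G_0=C\cap H_S$ and
$$G_j=\Big\{z\in J_{j+1}\times\dots\times J_m:\ \mu_{i_j}\{t\in J_j:(t,z)\notin G_{j-1}\}\le\delta\,\mu_{i_j}(J_j)\Big\}.$$
By induction on $j$, we have $J_1\times\dots\times J_j\times G_j\subset H_S^{i_j}$.

Let $b_j$ be the relative measure of the complement of $G_j$ in $J_{j+1}\times\dots\times J_m$. By Fubini's theorem, $b_j>0$ implies $b_{j-1}>\delta b_j$. For $j=m$ the product is a single point, so $b_m\in\{0,1\}$. If $b_m=1$, then $b_0>\delta^k$, contrary to the hypothesis. Hence $b_m=0$ and $C\subset H_S^p$.

*Step 2: the growth in one direction.* Define
$$V_i=H^i\setminus\bigcup_{S\not\ni i}H_S^i.$$
Consider a line in direction $i$. If it meets some $H_S^i$ with $i\notin S$, it is already contained in $H^{i-1}$ and gains nothing. Otherwise, all its points in $H^i$ belong to $V_i$.

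In the second case, the new points are covered by filled intervals $J$. On this line, each of them satisfies $J\subset H^i$ and $\mu_i(J\setminus H^{i-1})\le\delta\mu_i(J)$. A minimal subfamily of these intervals with the same union covers each point at most twice. Summing over this subfamily and integrating over the lines gives
$$P(X\in H^i\setminus H^{i-1})\le2\delta\,P(X\in V_i).$$

*Step 3: each point lies in at most $k$ of the sets $V_i$.* Let $i_0$ be the first index with $x\in V_{i_0}$, and choose $S$ with $x\in H_S^{i_0}$. Then $x\in H_S^i$ for all $i\ge i_0$. So $x\in V_i$ forces $i\in S$.

By Step 1, the probability in the lemma is at most $P(X\in H^p\setminus H^0)$. By Steps 2 and 3, this is at most $2\delta\sum_iP(X\in V_i)\le2k\delta$. ∎

### A.3 Proof of Theorem 4.6

We use the dual BKR inequality of Kahn, Saks and Smyth (2011), in the form valid for arbitrary product spaces (Goldstein and Rinott, 2015, Theorem 1.5).

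**Lemma A.3.** Let $X$ have independent coordinates and let $X'$ be an independent copy. Let $(A_a)$ and $(B_b)$ be finite families of events, depending on the coordinate sets $(S_a)$ and $(T_b)$ respectively. Then
$$P\big(\exists a,b:\ S_a\cap T_b=\varnothing,\ X\in A_a,\ X'\in B_b\big)\le P\Big(X\in\bigcup_aA_a\cap\bigcup_bB_b\Big).$$

*Proof of Theorem 4.6.* If some subset of size at most $k$ is sufficient for an interval of length at most $w$, then $u-\ell\le w$. By (3.1), the event
$$G=\{\ell(X)\le Y\le u(X),\ \ u(X)-\ell(X)\le w\}$$
therefore satisfies $P(G^c)\le\gamma+\mathcal M_{k,\varepsilon}$. Let $S^+(x)$ and $S^-(x)$ be subsets attaining $u(x)$ and $\ell(x)$, with ties broken in a fixed order.

The tree works in rounds. Let $Q$ be the set of features read so far. Given the history, $(X,Y)$ has law $P_Q=P(\,\cdot\mid X_Q=x_Q)$, under which the unread features are independent. Let $c=P_Q(G^c)$, and let $m$ be the smallest median of $Y$ under $P_Q$. If
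$$P_Q(|Y-m|>2w)\le14c,\tag{A.3}$$
the tree stops and returns $m$.

Otherwise $c<1/14$, and one of the two tails exceeds $7c$. Suppose that $P_Q(Y>m+2w)>7c$; the other case is symmetric. Put
$$A=\{u\le m+w\},\qquad B=\{\ell>m+w\}.$$
On $G$, the inequality $Y\le m$ implies $A$, the inequality $Y>m+2w$ implies $B$, and $A\cap B$ is impossible. Therefore
$$P_Q(A)\ge\tfrac12-c>\tfrac37,\qquad P_Q(B)>6c,\qquad P_Q(A\cap B)\le c.$$
The tree draws an auxiliary point $Z$ from $P_Q(X\in\cdot\mid B)$, and reads the features of $X$ in $S^-(Z)$. This ends the round.

Apply Lemma A.3 to the events $\{u_S\le m+w\}$ and $\{\ell_S>m+w\}$, $|S|\le k$, which depend only on the unread coordinates $S\setminus Q$. It gives
$$P_Q\big(X\in A,\ S^+(X)\cap S^-(Z)\subset Q\big)\le\frac{c}{P_Q(B)}\le\frac16.$$
So each round reads a new feature of $S^+(X)\cup S^-(X)$ with conditional probability at least $\frac37-\frac16>\frac14$.

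This can happen at most $2k$ times. The expected number of rounds is therefore at most $8k$, and each round reads at most $k$ features. Finally, averaging (A.3) over the terminal histories gives $P(|Y-\widehat Y|>2w)\le14\,P(G^c)$. ∎
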